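# What Matching Estimates in Clustered Studies: A Sharp Threshold for Bias from Site-Level Covariates, and a Layered Remedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered studies often match individual sites on both cluster-level and site-level covariates. We show that this can be inconsistent even when treatment is randomized and the bias correction uses the true outcome regression. We consider $R$ independent clusters of up to $n$ conditionally independent sites, with bounded outcomes and overlap. Within each cluster, the $k$ covariates fill a regular $m$-dimensional surface, $1\le m<k$. For matching with replacement to $M$ neighbors, we find the probability limit in every regime of $\delta=(n/M)^{1-m/k}R^{-m/k}$. Unless $\delta\to0$, matching favors sites whose own cluster has low local density in covariate space. If the mean control residual is monotone in that density and not identically zero, the estimator of the effect on the treated is consistent exactly when $\delta\to0$. For fixed $M$, its bias then has exact order $\min(1,\delta)$. When $k>2m$, the cluster-weighted bootstrap therefore has limiting coverage zero, even with two sites per cluster. Matching within layers that hold at most one site per cluster removes this bias under arbitrary within-cluster dependence. The layered estimator is asymptotically normal, and the bootstrap is valid, given an accurate bias correction, $M\to\infty$, $M/R\to0$, nondegenerate cluster-level variance, and cluster sizes bounded by a multiple of their mean.

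## 1 Introduction

### 1.1 Site-Level Matching in Conservation Studies

Conservation policies apply to whole areas, while outcomes are recorded at survey sites. Cui et al. (2022) compare fishing policies in 215 marine protected areas (MPAs), using the data of Gill et al. (2017). They match sites on MPA-level and site-level covariates, correct the matching discrepancy by regression, and compute intervals by a cluster-weighted bootstrap. They recommend including the site-level covariates to gain efficiency.

The covariates of one cluster do not fill the covariate space. Cluster-level covariates are constant within it, and variables such as depth or distance to shore are functions of a two-dimensional location. Each cluster thus occupies a thin surface, and its sites compete with each other to be chosen as matches. We ask what matching estimates in this situation.

### 1.2 Previous Work: Matching with Independent and Clustered Data

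For independent data, Abadie and Imbens (2006, 2011) developed the theory of matching with fixed $M$, and Otsu and Rai (2017) supplied a valid bootstrap. Lin, Ding and Han (2023) treated diverging $M$, and Chen and Han (2026) obtained the limiting variance for fixed $M$. In that setting the residuals are centered given all covariates in the sample, so matching weights cannot bias them.

Cui et al. (2022) use the same centering for clustered data. It holds when cluster effects are independent of all covariates in the cluster, as in their simulations. It does not follow from ignorability or from randomization. Ye et al. (2022) give conditions under which adding unit-level covariates preserves identification. The failure studied here belongs to the estimator and occurs when the effect is identified. It also differs from the shortage of controls in matching without replacement (Sävje, 2022).

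Several older ideas are related. Pepe and Anderson (1994) showed that estimating equations can be biased when an outcome depends on the covariates of cluster-mates. Informative cluster size (Hoffman, Sen and Weinberg, 2001) and preferential sampling (Diggle, Menezes and Su, 2010) also tie the design to the outcome. Kac and Slepian (1959) showed that conditioning a smooth process on a value can weight paths by their slope, depending on how the limit is taken. Our dense-sampling limit is an instance of that phenomenon, and its proof uses hitting probabilities of the kind studied by Ambrosio, Capasso and Villa (2009).

### 1.3 Our Contribution: The Limit of Matching and a Way to Correct It

Under the surface model of Section 3, we find the limit of the matching estimator for fixed or diverging $M$ (Theorem 1). For fixed $M$, we also find the leading bias term when the limit is correct (Theorem 2). Under a monotonicity condition, these results give a necessary and sufficient condition for consistency and, for fixed $M$, one for root-$R$ consistency (Theorem 3). To our knowledge, these limits and thresholds are new. Theorem 4 restores valid inference without the surface model, by combining within-cluster resampling (Hoffman, Sen and Weinberg, 2001) with the diverging-$M$ idea of Lin, Ding and Han (2023).

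Section 2 gives an example, and Section 3 sets out the model. Sections 4 and 5 treat estimation and coverage. Section 6 presents layered matching, and Section 7 discusses limitations. Proofs are in the Supplementary Material.

## 2 A Motivating Example and Exploratory Analysis

Every cluster has $n$ sites and is treated according to a fair coin, independently of everything else. The cluster-level covariate $Z_r$ is uniform on $[0,1]^d$. Independently of $Z_r$, a cluster is *broad* or *narrow* with equal probability.

- In a broad cluster, the site-level covariates $X_{ir}$ are independent and uniform on $[0,1]$, and the cluster effect is $\alpha_r=1$.
- In a narrow cluster, they are independent and uniform on one half of $[0,1]$, chosen by a fair coin, and $\alpha_r=-1$.

Both potential outcomes equal $\alpha_r$ plus bounded, centered, independent noise.

The treatment has no effect. A site's covariates $(X_{ir},Z_r)$ are independent of its cluster type, so the true outcome regression is zero. The difference in means is consistent. Matching on $Z_r$ alone gives weights that are independent of the $\alpha_r$.

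Now match on $(X_{ir},Z_r)$. Every broad cluster covers a given value of $X$, but only half of the narrow clusters do. With dense sites, all matches come from the nearest covering cluster, which is broad with probability $2/3$. The imputed control outcome then has mean $1/3$.

Theorem 1 confirms that, for fixed $M$ and $n/R^{1/d}\to\infty$, the estimated effect on the treated converges to $-1/3$. Theorem 3 shows that, for fixed $M$ and $d\ge2$, coverage tends to zero for every choice of $n\ge2$.

## 3 Notation, assumptions and estimands

### 3.1 Site-Level Data

Clusters $r=1,\dots,R$ are independent and identically distributed, with treatment $A_r\in\{0,1\}$. Each has $n\ge2$ slots. A slot is either empty or holds a site with covariates $S_{ir}\in\mathbb R^k$ and outcome $Y_{ir}=Y_{ir}(A_r)$. Empty slots allow unequal and informative cluster sizes. Sums over $i$ run over occupied slots.

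All slots have the same law, which does not depend on $R$. We let $R\to\infty$ and allow $n$ and $M$ to depend on $R$, with $M/(Rn)\to0$. Write
$$P(\text{slot occupied},\,A=a,\,S\in dx)=f_a(x)\,dx,\qquad \pi_a=\int f_a,\qquad \pi=\pi_0+\pi_1 .$$
A *typical site* is a slot conditioned to be occupied. For a typical site, the average treatment effect (ATE) is $\tau=E\{Y(1)-Y(0)\}$, and the effect on the treated (ATT) is $\tau^t=E\{Y(1)-Y(0)\mid A=1\}$.

**Assumption 1.** (i) The potential outcomes are bounded, and $\{Y(0),Y(1)\}\perp A\mid S$ for a typical site. (ii) The functions $f_0,f_1$ vanish outside a compact convex set $\mathbb S$ with nonempty interior. On $\mathbb S$ they are bounded above and away from zero.

Put $\mu_a(x)=E\{Y(a)\mid S=x\}$ and $\epsilon=Y-\mu_A(S)$. Then $E(\epsilon\mid S,A)=0$.

### 3.2 Cluster Geometry

Fix an integer $1\le m<k$, and let $d=k-m$. Write $B(x,t)$ for an open ball and $\omega_j$ for the volume of the unit ball in $\mathbb R^j$.

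**Assumption 2.** Each cluster has a random sub-probability measure $\Lambda$ for $(S,Y(0),Y(1))$, and the law of $(A,\Lambda)$ is fixed. Let $\Xi$ be the covariate marginal of $\Lambda$ and $\Sigma$ the support of $\Xi$. Almost surely:

1. Given $(A,\Lambda)$, the slots are independent. Each is filled according to $\Lambda$ and is empty with the remaining probability.
2. For fixed constants $c,C>0$, we have $ct^m\le\Xi\{B(x,t)\}\le Ct^m$ for all $x\in\Sigma$ and $0<t\le\operatorname{diam}\mathbb S$.
3. At $\Xi$-almost every $x$, the measures $t^{-m}\Xi(x+t\,\cdot)$ converge vaguely as $t\downarrow0$ to $\theta(x)$ times Lebesgue measure on an $m$-dimensional subspace, the tangent plane.
4. The function $e(x)=E(\epsilon\mid A,\Lambda,S=x)$ has a bounded version on $\Sigma$ that is continuous at $\Xi$-almost every point.

We call $\theta$ the *local density* of the site's own cluster. By part 2, it is bounded above and away from zero. The symbols $P_{a,x}$ and $E_{a,x}$ refer to a typical site and its cluster, given $A=a$ and $S=x$.

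Two designs motivate parts 2 and 3.

- **Two levels of covariates.** Let $S=(X,Z)$, where $Z$ is constant in the cluster and $X$ has a density bounded above and below on a box with sides bounded below. Then $m=\dim X$, and $\theta$ is that density times the occupancy probability. In Section 2, $\theta=1$ for broad clusters and $\theta=2$ for narrow ones.
- **Spatial covariates.** Let $S=\varphi(u)$, where the location $u\in[0,1]^m$ has a sampling sub-density $q$ bounded above and below, and $\varphi$ is a random bi-Lipschitz map with fixed bounds. Then $\theta=q/J$, where $J$ is the $m$-dimensional Jacobian of $\varphi$ (Ambrosio, Fusco and Pallara, 2000, Chapter 2). Places where covariates change quickly have small $\theta$.

### 3.3 Matching Estimators

Each site is matched with replacement to its $M$ nearest sites in the opposite arm, or to all of them if there are fewer. Distance is Euclidean; a fixed Mahalanobis metric reduces to this case by a linear change of coordinates. Ties have probability zero.

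Let $K_{ir}$ count the uses of site $(i,r)$ as a match. Let $N$ and $N_1$ count all sites and treated sites. The bias-corrected estimators are $\hat\tau=N^{-1}\sum_{i,r}\hat\tau_{ir}$ and $\hat\tau^t=N_1^{-1}\sum_{i,r}\hat\tau^t_{ir}$, where
$$
\begin{aligned}
\hat\tau_{ir}&=\hat\mu_1(S_{ir})-\hat\mu_0(S_{ir})+(2A_r-1)(1+K_{ir}/M)\{Y_{ir}-\hat\mu_{A_r}(S_{ir})\},\\
\hat\tau^t_{ir}&=\{A_r-(1-A_r)K_{ir}/M\}\{Y_{ir}-\hat\mu_0(S_{ir})\}.
\end{aligned}\tag{1}
$$

**Assumption 3.** (i) $\sup_{\mathbb S}|\hat\mu_a-\mu_a|=o_p(1)$ for $a=0,1$. (ii) Replacing $\hat\mu_a$ by $\mu_a$ changes the estimator under study by $o_p(R^{-1/2})$.

Both parts hold if $\hat\mu_a=\mu_a$. Part (ii) is the cluster-rate version of the usual requirement on a bias correction. When $M/R\to0$, the tail bounds in the supplement show that the mean matching distance is $O_p\{(M/R)^{1/k}\}$. Given (i), it then suffices that $\hat\mu_a-\mu_a$ have Lipschitz constant $o_p\{R^{-1/2}(R/M)^{1/k}\}$.

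## 4 Large Sample Properties

Define the matched residual terms and their means by
$$U_a=\frac1{Rn}\sum_{r:A_r=a}\sum_i\frac{K_{ir}}M\epsilon_{ir},\qquad b_a=E\,U_a .$$
Under Assumptions 1–3, we prove that
$$\hat\tau-\tau=\frac{b_1-b_0}{\pi}+O_p(R^{-1/2}),\qquad \hat\tau^t-\tau^t=-\frac{b_0}{\pi_1}+O_p(R^{-1/2}).\tag{2}$$
Without Assumption 3(ii), the remainders are $o_p(1)$.

For independent data, $b_a=0$. For clustered data, $b_a$ is governed by
$$\delta=(n/M)^{d/k}R^{-m/k}.$$
When $\delta$ is small, it is the order of the share of a matched set taken up by a donor's cluster-mates.

The critical regime $\delta\to\delta_\infty\in(0,\infty)$ needs some notation. If $M$ is constant, let $\mathcal P(\lambda)$ be a Poisson variable with mean $M\lambda$, divided by $M$. If $M\to\infty$, let $\mathcal P(\lambda)=\lambda$. Let $\{(z_j,\theta_j)\}$ be a Poisson process on $\mathbb R^d\times(0,\infty)$ with intensity $f_a(x)(\delta_\infty\theta)^{-1}dz\,P_{a,x}(d\theta)$. Using independent copies of $\mathcal P$, set
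$$\mathcal T_x(s)=\sum_j\mathcal P_j\{\delta_\infty\theta_j\omega_m(s^2-|z_j|^2)_+^{m/2}\}.$$
This is the limiting count, divided by $M$, of competing sites from other clusters.

**Theorem 1.** Suppose that Assumptions 1, 2 and 3(i) hold, that $\delta\to\delta_\infty\in[0,\infty]$, and that $M$ is constant or tends to infinity. Then
$$b_a\to b_a^\infty=\int f_{1-a}(x)\,E_{a,x}\{\epsilon\,w_a(x,\theta)\}\,dx .$$
Consequently, in probability, $\hat\tau\to\tau+(b_1^\infty-b_0^\infty)/\pi$ and $\hat\tau^t\to\tau^t-b_0^\infty/\pi_1$. The weights are as follows.

(i) If $\delta_\infty=0$, then $w_a=1$ and both estimators are consistent.

(ii) If $0<\delta_\infty<\infty$, then, with $v=(v_1,v_2)\in\mathbb R^m\times\mathbb R^d$ and independent summands,
$$w_a(x,\theta)=f_a(x)\int_{\mathbb R^k}P\{\mathcal P(\delta_\infty\theta\omega_m|v_1|^m)+\mathcal T_x(|v|)<1\}\,dv .$$
This function is strictly decreasing in $\theta$.

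(iii) If $\delta_\infty=\infty$, then $w_a(x,\theta)=\theta^{-1}/E_{a,x}(\theta^{-1})$.

In the spatial design with dense sampling, matching therefore replaces $\mu_a(x)$ by
$$\frac{E_{a,x}(YJ/q)}{E_{a,x}(J/q)} .$$
This is a Jacobian weighting of Kac–Rice type. Equal cluster sizes and uniform sampling make $q$ constant, but they leave the factor $J$. Letting $M$ diverge does not help unless $M/(nR^{-m/d})\to\infty$, which is the condition $\delta\to0$.

A consistent estimator can still have more bias than its standard error allows.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, $M$ is fixed and $\delta\to0$. Then
$$b_a=-\kappa\Big(1-\frac1n\Big)\delta\left\{\int_{\mathbb S}f_{1-a}(x)f_a(x)^{-m/k}E_{a,x}(\epsilon\theta)\,dx+o(1)\right\},$$
where
$$\kappa=\frac{\omega_m}{(M\omega_k)^{m/k}}\cdot\frac{\Gamma(m)\Gamma(k/2)}{\Gamma(m/2)\Gamma\{(k+m)/2\}}\cdot\frac{\Gamma(M+m/k)}{\Gamma(M)} .$$

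For bounded $n$, this term is of order $R^{-m/k}$ whenever the integral is nonzero. It is present when $\hat\mu_a=\mu_a$, so a better estimate of the outcome regression cannot remove it.

## 5 Variance Estimation and Coverage

The cluster-weighted bootstrap holds the summands in (1) fixed. It draws $(W_1,\dots,W_R)$ from the multinomial law with $R$ trials and equal probabilities. The ATE replicate and its conditional variance are
$$\frac1N\sum_rW_r\sum_i(\hat\tau_{ir}-\hat\tau),\qquad \hat V=\frac1{N^2}\sum_r\Big\{\sum_i(\hat\tau_{ir}-\hat\tau)\Big\}^2 .$$
For the ATT, use $N_1$ and the terms $\hat\tau^t_{ir}-A_r\hat\tau^t$, and call the variance $\hat V^t$. The replicates have conditional mean zero, so they do not reproduce $b_a$.

The next condition says that local density is informative about the outcome. It holds in Section 2.

**Assumption 4.** The function $E(\epsilon\mid S,\theta,A=0)$ is monotone in $\theta$, in the same direction for every $S$, and is not almost surely zero.

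**Theorem 3.** Suppose that Assumptions 1, 2, 3(i) and 4 hold.

(i) The estimator $\hat\tau^t$ is consistent if and only if $\delta\to0$.

Suppose in addition that $M$ is fixed and Assumption 3(ii) holds.

(ii) For large $R$, $|b_0|$ lies between two positive multiples of $\min(1,\delta)$. Hence $\hat\tau^t-\tau^t=O_p(R^{-1/2})$ if and only if $n^d=O(R^{m-k/2})$.

(iii) If $n^d/R^{m-k/2}\to\infty$, then for every fixed $z$,
$$P\{|\hat\tau^t-\tau^t|\le z(\hat V^t)^{1/2}\}\to0 .$$
If $k>2m$, this holds for every sequence $n\ge2$.

For covariates determined by a two-dimensional location, five matching variables are thus enough for coverage to vanish. For the ATE, the biases of the two arms can cancel, and Theorems 1 and 2 give the relevant differences.

## 6 Extension to Layered Matching and Arbitrary Dependence

The bias arises because a site's weight depends on its cluster-mates. The following procedure removes that dependence while using every site.

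- **Step 1.** Independently in each cluster, place the sites in distinct slots among $1,\dots,n$, uniformly at random.
- **Step 2.** Let layer $i$ consist of slot $i$ from every cluster. Match only within layers, and let $K^\circ_{ir}$ be the resulting counts.
- **Step 3.** Compute (1) with $K^\circ_{ir}$ in place of $K_{ir}$. Call the estimators $\tilde\tau,\tilde\tau^t$ and the matched residual terms $U_a^\circ$.
- **Step 4.** Apply the bootstrap of Section 5 to the new summands, giving variances $\tilde V,\tilde V^t$.

Assumption 2 is dropped in this section. Dependence within clusters is arbitrary and may change with $R$, provided that the law of one slot stays fixed. Treatment may also vary within clusters, so we write $A_{ir}$. With $\gamma_a=f_{1-a}/f_a$, define
$$
\begin{aligned}
\Psi_r&=\frac1n\sum_i\big[\mu_1(S_{ir})-\mu_0(S_{ir})-\tau+(2A_{ir}-1)\{1+\gamma_{A_{ir}}(S_{ir})\}\epsilon_{ir}\big],\\
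\Psi^t_r&=\frac1n\sum_i\big[A_{ir}\{Y_{ir}-\mu_0(S_{ir})-\tau^t\}-(1-A_{ir})\gamma_0(S_{ir})\epsilon_{ir}\big].
\end{aligned}
$$
These are cluster totals of the efficient scores for independent data (Hahn, 1998), up to scale.

**Theorem 4.** Suppose that Assumptions 1 and 3 hold and $M/R\to0$.

(i) We have $E\,U_a^\circ=0$ exactly. Both $\tilde\tau-\tau$ and $\tilde\tau^t-\tau^t$ are $O_p(R^{-1/2})$.

(ii) If $M\to\infty$, then
$$\tilde\tau-\tau=\frac1{\pi R}\sum_r\Psi_r+o_p(R^{-1/2}).$$
If also $\liminf\operatorname{Var}\Psi_r>0$, then $(\tilde\tau-\tau)/\tilde V^{1/2}\to N(0,1)$ in distribution. The conditional law of the bootstrap replicate divided by $\tilde V^{1/2}$ has the same limit, in probability. The same statements hold for the ATT, with $\pi_1$, $\Psi_r^t$ and $\tilde V^t$.

## 7 Discussion

Ignorability does not by itself justify matching sites across clusters. Matching also selects on how densely a cluster occupies the covariate space, and bias follows when that density predicts the outcome.

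The threshold can be reached at practical sample sizes. The MPA study has $R=215$, a mean of 46 sites per cluster, $M=3$ and 13 continuous covariates. Taking $n=46$, $k=13$ and $m=2$ gives $\delta\approx4$. This calculation ignores constants, unequal sizes and categorical covariates. We have not reanalyzed those data or run simulations, and we draw no conclusion about the size of the bias in that study.

Layering has a cost. Its matches are generally farther apart, so it relies more on the bias correction. Our setting also requires the largest possible cluster size to be a bounded multiple of the mean size, and very unequal clusters would give thin layers.

Two questions remain open. Theorem 2 is proved only for fixed $M$, so the root-$R$ threshold for ordinary matching with diverging $M$ is unknown. Our results also do not cover covariate fields too rough to have tangent planes.

---

# Supplementary Material

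Section S1 gives preliminary lemmas and proves (2). Sections S2–S5 prove Theorems 1–4. We treat control donors, $a=0$; the other arm is symmetric. The constants $c,C>0$ do not depend on $R$, $n$ or $M$.

## S1 Preliminary Lemmas and Proof of (2)

Put
$$g=\{M/(Rn)\}^{1/k},\qquad h=R^{-1/d},\qquad \rho=\max(g,h).$$
All three tend to zero, and
$$Rng^k=M,\qquad \delta=ng^m/M=(h/g)^d,\qquad nh^m/M=\delta^{k/d}.$$
Let $T(y,t)$ count the control sites in $B(y,t)$ from $R'$ independent clusters, where $R-3\le R'\le R$ and $R\ge6$.

By the definition of $E_{0,x}$,
$$E\Big\{(1-A)\int G(x,\Lambda)\,\Xi(dx)\Big\}=\int f_0(x)\,E_{0,x}G(x,\Lambda)\,dx.\tag{S1}$$
Write $v_\parallel,v_\perp$ for the components of $v$ along and orthogonal to the tangent plane. Spheres have no mass under the tangent measure. Hence, for almost every $x$ and $P_{0,x}$-almost every $\Lambda$,
$$t^{-m}\Xi\{B(x-tv,ts)\}\to\theta\omega_m(s^2-|v_\perp|^2)_+^{m/2}\quad\text{as }t\downarrow0,\text{ for all }v\text{ and }s>0.\tag{S2}$$

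**Lemma 1.** For $y\in\mathbb S$ and $0\le t\le\operatorname{diam}\mathbb S$,
$$P\{T(y,t)<M\}\le C\exp\{-c(t/\rho)^d\}.$$

*Proof.* Let $p=(1-A)\Xi\{B(y,t)\}$. Convexity of $\mathbb S$ and Assumption 1 give $Ep\ge ct^k$. Assumption 2 gives $p\le Ct^m$.

Put $\sigma=1-e^{-1/M}\ge1/(2M)$. Concavity of $p\mapsto1-e^{-n\sigma p}$ on $[0,Ct^m]$ gives
$$1-(1-\sigma p)^n\ge1-e^{-n\sigma p}\ge cp\min(n/M,t^{-m}).$$
Therefore
$$P(T<M)\le e\,E\,e^{-T/M}=e\{E(1-\sigma p)^n\}^{R'}\le e\exp[-c\min\{(t/g)^k,(t/h)^d\}].$$
For $t\ge\rho$, the minimum is at least $(t/\rho)^d$. For $t<\rho$, the claim is trivial. ∎

**Lemma 2.** Let $Q_r=\sum_iK_{ir}/M$. Then $EQ_r^2\le Cn^2$ and $\operatorname{Var}U_a\le C/R$.

*Proof.* Write $Q_1=\sum_{s\ne1}Q_{s1}$, where $Q_{s1}\le n$ is the weight that sites of cluster $s$ put on cluster 1. Since $\sum_rQ_r\le Rn$, symmetry gives $EQ_1\le n$. Thus $\sum_sEQ_{s1}^2\le n^2$.

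Fix $s\ne s'$ and condition on cluster 1, taken to be a control. Let $F(y)$ be the weight that a target at $y$ puts on cluster 1 when clusters $s,s'$ are removed. The product $Q_{s1}Q_{s'1}$ vanishes unless both of those clusters are treated, so
$$E\,Q_{s1}Q_{s'1}=n^2E\Big(\int f_1F\Big)^2 .$$
With $T$ counting sites from the remaining $R-3$ clusters,
$$F(y)\le\frac1M\sum_i\mathbb 1\{T(y,|y-S_{i1}|)<M\},\qquad F(y)\le\mathbb 1\{T(y,\operatorname{dist}(y,\Sigma_1))<M\}.$$

By Minkowski's inequality and Lemma 1, the first bound gives $\|\int f_1F\|_2\le Cn\rho^k/M$.

For the second bound, note that a $t$-separated subset of $\Sigma_1$ has at most $Ct^{-m}$ points, by the lower bound in Assumption 2. The $t$-neighborhood of $\Sigma_1$ in $\mathbb S$ therefore has volume at most $Ct^d$. This gives
$$\Big\|\int f_1F\Big\|_2\le C\int_{\mathbb S}\exp[-c\{\operatorname{dist}(y,\Sigma_1)/\rho\}^d]\,dy\le C\rho^d .$$
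The first estimate is $C/R$ if $\rho=g$, and the second is $C/R$ if $\rho=h$. Summing over $s,s'$ proves $EQ_1^2\le Cn^2$.

Let $U_0^{(r)}$ be computed without cluster $r$, keeping the factor $1/(Rn)$. Removing a treated cluster deletes at most $n$ bounded imputations. Removing a control cluster deletes matches of total weight $Q_r$ and adds replacements of at most that weight. Hence $|U_0-U_0^{(r)}|\le C(n+Q_r)/(Rn)$. The inequality of Efron and Stein (1981), in the form $\operatorname{Var}U_0\le\sum_rE(U_0-U_0^{(r)})^2$, completes the proof. ∎

**Lemma 3.** Let $\mathcal B\subset\mathbb R^k$ be a ball and $t_R\to0$. Let $F_R(x,v)$ be uniformly bounded, vanish for $x\notin\mathbb S$, and converge almost everywhere to $F(x,v)$. Then
$$\int_{\mathcal B}F_R(y+t_Rv,v)\,dv\to\int_{\mathcal B}F(y,v)\,dv\quad\text{in }L^1(dy).$$

*Proof.* The $L^1$ distance is at most
$$\iint|F_R-F|\,dx\,dv+\iint|F(y+t_Rv,v)-F(y,v)|\,dy\,dv .$$
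The first term tends to zero by bounded convergence. The second does so by continuity of translation in $L^1$ and bounded convergence in $v$. ∎

**Proof of (2).** With $\hat\mu_a=\mu_a$,
$$
\begin{aligned}
N(\hat\tau-\tau)&=\sum_{i,r}\{\mu_1(S_{ir})-\mu_0(S_{ir})-\tau+(2A_r-1)\epsilon_{ir}\}+Rn(U_1-U_0),\\
N_1(\hat\tau^t-\tau^t)&=\sum_{i,r}A_r\{Y_{ir}-\mu_0(S_{ir})-\tau^t\}-RnU_0 .
\end{aligned}\tag{S3}
$$
Each displayed sum consists of $R$ independent, centered cluster totals bounded by $Cn$. Also $N/(Rn)=\pi+O_p(R^{-1/2})$ and $N_1/(Rn)=\pi_1+O_p(R^{-1/2})$. Since $|b_a|\le C$, Lemma 2 gives (2) for the true regressions.

Assumption 3(ii) transfers (2) to $\hat\mu_a$. Under Assumption 3(i) alone, the change is $o_p(1)$, because $\sum_{i,r}K_{ir}/M\le N$. ∎

## S2 Proof of Theorem 1

By (2), it suffices to find the limit of $b_0$.

### S2.1 The case $\delta_\infty<\infty$

**Step 1: an exact formula.** Consider a control site at $x$ and a treated site at $y=x-gv$. The first is a match for the second exactly when $L+T<M$. Here $L$ counts its cluster-mates in $B(y,g|v|)$, and $T=T(y,g|v|)$ comes from the other $R-2$ clusters.

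Given $\Lambda$, the count $L$ is binomial with parameters $n-1$ and $\Xi\{B(y,g|v|)\}$. It is independent of $T$ and of the donor's own outcome. There are $R(R-1)n^2$ ordered pairs of slots in distinct clusters, and $Rng^k=M$. Therefore
$$b_0=\Big(1-\frac1R\Big)\iint f_1(x-gv)f_0(x)\,E_{0,x}\big[e(x)\,P(L+T<M\mid\Lambda)\big]\,dx\,dv.\tag{S4}$$
Because $\delta$ is bounded, $\rho\le Cg$. By Lemma 1, the integrand is at most $C\exp(-c|v|^d)\mathbb 1\{x\in\mathbb S\}$.

**Step 2: the count from other clusters.** Fix $s,u>0$. Let $\sigma=1-e^{-u/M}$, $\bar\sigma=\lim M\sigma$ and $p=\Xi\{B(y,gs)\}$. Then
$$E\,e^{-uT(y,gs)/M}=\{1-q_R(y)\}^{R-2},\qquad q_R(y)=E[(1-A)\{1-(1-\sigma p)^n\}].$$
Multiply and divide by $p$, and apply (S1):
$$Rq_R(y)=\int_{|v|<s}f_0(y+gv)\,E_{0,y+gv}\Big[\frac{1-(1-\sigma p)^n}{np/M}\Big]dv .$$
The ratio in brackets is at most $u$.

Hold $x=y+gv$ fixed. By (S2),
$$np/M\to\lambda:=\delta_\infty\theta\omega_m(s^2-|v_\perp|^2)^{m/2}.$$
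If $\delta_\infty>0$, then $n\to\infty$, and the ratio tends to $(1-e^{-\bar\sigma\lambda})/\lambda$. If $\delta_\infty=0$, it tends to $\bar\sigma$, which we take as the value of that expression at $\lambda=0$. Lemma 3 gives
$$Rq_R(y)\to f_0(y)\,E_{0,y}\int_{|v|<s}\frac{1-e^{-\bar\sigma\lambda}}{\lambda}\,dv\quad\text{in }L^1(dy).\tag{S5}$$

If $\delta_\infty>0$, integration over $v_\parallel$ contributes the factor $\lambda/(\delta_\infty\theta)$. Since $E\,e^{-u\mathcal P(\lambda)}=e^{-\bar\sigma\lambda}$, the limit in (S5) is then $-\log E\,e^{-u\mathcal T_y(s)}$. If $\delta_\infty=0$, the same identity holds with the definition $\mathcal T_y(s)=\mathcal P\{f_0(y)\omega_ks^k\}$.

**Step 3: passage to the limit.** Fix $v\ne0$. Translation is continuous in $L^1$. By (S5), every subsequence therefore has a further subsequence along which, for almost every $x\in\mathbb S$, we have $f_1(x-gv)\to f_1(x)$ and the Laplace transforms converge at all rational $u$. Along it,
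$$T(x-gv,g|v|)/M\Rightarrow\mathcal T_x(|v|).$$
By (S2), conditionally on $\Lambda$,
$$L/M\Rightarrow\mathcal P(\delta_\infty\theta\omega_m|v_\parallel|^m).$$

If $M$ is constant, all these variables lie on one lattice, so the probability in (S4) converges.

If $M\to\infty$, we must check that the limiting sum has no atom at 1, for almost every $(v,x,\Lambda)$. When $\delta_\infty=0$, the sum equals $f_0(x)\omega_k|v|^k$, which is 1 for only one radius. When $\delta_\infty>0$, fix $(x,\Lambda,|v|)$. The variable $\mathcal T_x(|v|)$ has countably many atoms. Since $0<m<k$, $|v_\parallel|$ takes any given value on a null set of directions. Fubini's theorem gives the claim.

Apply dominated convergence in (S4), first in $x$ and then in $v$. The limiting integral over $v$ does not depend on the tangent plane, by rotation invariance. This gives the formula in (ii).

For $\delta_\infty=0$, the same formula reduces to
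$$w_0=\int_0^\infty P\{\mathcal P(t)<1\}\,dt=1 .$$
Since $E_{0,x}\epsilon=0$, this proves (i).

**Step 4: strict monotonicity.** Let $\delta_\infty>0$. Since $\theta$ is bounded below, the sum defining $\mathcal T_x(s)$ has a Poisson number of terms with $|z_j|<s$. Hence $P\{\mathcal T_x(s)=0\}>0$.

For $\lambda<\lambda'$, stochastic monotonicity of $\mathcal P$ gives
$$P\{\mathcal P(\lambda)+\mathcal T<1\}-P\{\mathcal P(\lambda')+\mathcal T<1\}\ge P(\mathcal T=0)\,[P\{\mathcal P(\lambda)<1\}-P\{\mathcal P(\lambda')<1\}].$$
The right side is positive if $M$ is constant. If $M\to\infty$, it is positive when $\lambda<1<\lambda'$. For $\theta<\theta'$, the corresponding $v$ form a set of positive measure in either case. This completes (ii).

### S2.2 The case $\delta_\infty=\infty$

Choose $C_0>\sup|e|$, and let $\phi$ be either of the positive functions $C_0\pm e$. Let $I_R^\phi(y)$ be the expected sum of $\phi/M$ over the matches of $y$ among $R-1$ clusters. Then
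$$b_0=\tfrac12\int f_1\big(I_R^{C_0+e}-I_R^{C_0-e}\big),\qquad I_R^{C_0+e}+I_R^{C_0-e}\le2C_0.\tag{S6}$$

For a single cluster, put $\Delta=\operatorname{dist}(y,\Sigma)$. Let $D$ be the distance from $y$ to its $M$th nearest site, with $D=\infty$ if it has fewer than $M$ sites. Let $\bar\phi$ be the mean of $\phi$ over those $M$ sites.

**Step 1: hitting probabilities.** We claim that, for each $s>0$, in $L^1(dy)$,
$$
\begin{aligned}
R\,P(A=0,\Delta<sh)&\to\omega_ds^df_0(y)E_{0,y}(1/\theta),\\
R\,E[(1-A)\bar\phi\,\mathbb 1\{D<sh\}]&\to\omega_ds^df_0(y)E_{0,y}(\phi/\theta).
\end{aligned}\tag{S7}
$$
Let $G$ be either $\mathbb 1\{\Delta<sh\}$ or $E[\bar\phi\,\mathbb 1\{D<sh\}\mid A,\Lambda]$. If $G\ne0$, then $\Delta<sh$, so $\Xi\{B(y,2sh)\}\ge c(sh)^m$. By (S1) and $Rh^k=h^m$,
$$R\,E\{(1-A)G\}=\int_{|v|<2s}f_0(y+hv)\,E_{0,y+hv}\Big[\frac{h^mG}{\Xi\{B(y,2sh)\}}\Big]dv,$$
and the integrand is bounded.

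Hold $x=y+hv$ fixed. By (S2), $\limsup\Delta/h\le|v_\perp|$. Suppose that $\Delta\le(|v_\perp|-\eta)h$ along a subsequence, for some $\eta>0$. Then $B\{y,(|v_\perp|-\eta/2)h\}$ would have mass at least $c(\eta h)^m$, contradicting (S2). Thus $\Delta/h\to|v_\perp|$.

For each $\eta>0$, the number of the cluster's sites in $B\{y,(|v_\perp|+\eta)h\}$ is binomial. By (S2), its mean is eventually at least a positive multiple of $nh^m=M\delta^{k/d}$. Since $\delta\to\infty$ and $D\ge\Delta$, it follows that $D/h\to|v_\perp|$ in probability.

On $\{D<sh\}$, the $M$ sites lie within $3sh$ of $x$. Part 4 of Assumption 2 then gives $\bar\phi\to\phi(x)$. So, for $|v_\perp|\ne s$, the bracket converges to
$$\frac{\mathbb 1\{|v_\perp|<s\}}{\theta\omega_m(4s^2-|v_\perp|^2)^{m/2}}$$
times $1$ or $\phi(x)$, respectively. Integration over $v_\parallel$ cancels the factor $\omega_m(4s^2-|v_\perp|^2)^{m/2}$. Lemma 3 proves (S7).

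**Step 2: the nearest cluster.** From any subsequence, extract one along which (S7) holds for almost every $y\in\mathbb S$, all rational $s$ and both choices of $\phi$. Fix such a $y$ and rationals $0=s_0<\dots<s_\ell$.

Suppose that a control cluster has $s_jh\le D<s_{j+1}h$, and that no other control cluster has $\Delta<s_{j+1}h$. Then it supplies all $M$ matches. These events are disjoint across clusters and across $j$. Since $\phi\ge0$,
$$I_R^\phi(y)\ge\sum_j(R-1)\,E[(1-A)\bar\phi\,\mathbb 1\{s_jh\le D<s_{j+1}h\}]\,\{1-P(A=0,\Delta<s_{j+1}h)\}^{R-2}.$$
Apply (S7), then refine the partition and let $s_\ell\to\infty$. This gives
$$\liminf I_R^\phi(y)\ge f_0(y)E_{0,y}(\phi/\theta)\int_0^\infty e^{-tf_0(y)E_{0,y}(1/\theta)}\,dt=\frac{E_{0,y}(\phi/\theta)}{E_{0,y}(1/\theta)} .$$

The two lower bounds, for $\phi=C_0\pm e$, add up to $2C_0$. By the inequality in (S6), both must be limits. Bounded convergence in (S6), together with $E_{0,y}(e/\theta)=E_{0,y}(\epsilon/\theta)$, proves (iii). ∎

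## S3 Proof of Theorem 2

In (S4), the law of $T$ does not depend on $\Lambda$, and $E_{0,x}e(x)=0$. We may therefore subtract $P(T<M)$ from the probability in (S4).

Let $\xi=E(L\mid\Lambda)$, so that $\xi\le CM\delta|v|^m$. The binomial bounds $|P(L\ge1\mid\Lambda)-\xi|\le\xi^2/2$ and $P(L\ge2\mid\Lambda)\le\xi^2/2$ give
$$
\begin{aligned}
P(L+T<M\mid\Lambda)-P(T<M)&=-\sum_{j<M}P(T=j)P(L\ge M-j\mid\Lambda)\\
&=-\xi P(T=M-1)+O\{\xi^2P(T<M)\}.
\end{aligned}
$$
Since $M$ is fixed, Lemma 1 shows that the remainder contributes $O(\delta^2)$ to $b_0$.

By (S2),
$$\frac{\xi}{(1-1/n)\delta}\to M\theta\omega_m|v_\parallel|^m .$$
By Steps 2 and 3 of Section S2.1, $T$ converges along the subsequences used there to a Poisson variable with mean $Mf_0(x)\omega_k|v|^k$. Dominated convergence shows that $b_0/\{(1-1/n)\delta\}$ tends to
$$-M\omega_m\int f_1(x)f_0(x)\,E_{0,x}\Big[\epsilon\theta\int|v_\parallel|^m\,P\big\{\operatorname{Poi}(Mf_0(x)\omega_k|v|^k)=M-1\big\}\,dv\Big]dx .$$

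For a uniform direction, $|v_\parallel|^2/|v|^2$ has the $\operatorname{Beta}(m/2,d/2)$ law. Its moment of order $m/2$ is
$$\beta=\frac{\Gamma(m)\Gamma(k/2)}{\Gamma(m/2)\Gamma\{(k+m)/2\}} .$$
Substituting $t=Mf_0(x)\omega_k|v|^k$, the inner integral equals
$$\frac{\beta}{Mf_0(x)\{Mf_0(x)\omega_k\}^{m/k}}\int_0^\infty t^{m/k}\frac{e^{-t}t^{M-1}}{\Gamma(M)}\,dt .$$
The last integral is $\Gamma(M+m/k)/\Gamma(M)$, which gives the stated constant $\kappa$. ∎

## S4 Proof of Theorem 3

Let $\bar e(x,\theta)=E(\epsilon\mid S=x,\theta,A=0)$, which has mean zero under $P_{0,x}$. Let $\chi(x,\cdot)$ be strictly monotone, in the same direction for all $x$. For an independent copy $\theta'$ of $\theta$,
$$2E_{0,x}\{\epsilon\chi(x,\theta)\}=E_{0,x}\big[\{\bar e(x,\theta)-\bar e(x,\theta')\}\{\chi(x,\theta)-\chi(x,\theta')\}\big].$$
By Assumption 4, this has one sign and is nonzero on a set of $x$ of positive measure. Taking $\chi=w_0$ shows that $b_0^\infty\ne0$ whenever $\delta_\infty>0$. Taking $\chi=\theta$ shows that the integral in Theorem 2 is nonzero.

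Every subsequence has a further subsequence along which $\delta$ converges in $[0,\infty]$ and $M$ is constant or diverges. Theorem 1 then gives (i).

For fixed $M$, Theorems 1 and 2 show that every subsequence has a further one along which $|b_0|/\min(1,\delta)$ has a finite positive limit. This gives the order of $b_0$. Since
$$\delta\sqrt R=M^{-d/k}\big(n^dR^{k/2-m}\big)^{1/k},$$
the rest of (ii) follows from (2).

Finally, $\sup|\hat\mu_0|$ and $\hat\tau^t$ are $O_p(1)$. By Lemma 2,
$$\hat V^t\le O_p(1)\,N_1^{-2}\sum_r(n+Q_r)^2=O_p(1/R).$$
Under the condition in (iii), $\sqrt R\,|b_0|\to\infty$. Then (2) gives $\sqrt R\,|\hat\tau^t-\tau^t|\to\infty$ in probability, which proves (iii). ∎

## S5 Proof of Theorem 4

**Step 1: moments of the weights.** Each layer consists of $R$ independent and identically distributed slots, and all layers have the same law. In this section, put $g=(M/R)^{1/k}$. Let $T^\circ_v$ count the control sites of one layer in $B(x+gv,g|v|)$, from $R-2$ or $R-3$ clusters.

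This count is binomial. For $x$ and $x+gv$ in $\mathbb S$, its mean is at least $cM|v|^k$, so
$$P(T^\circ_v<M)\le e\,E\,e^{-T^\circ_v/M}\le C\exp(-c|v|^k).\tag{S8}$$

Given a control site at $x$, counting treated sites and pairs of treated sites yields
$$
\begin{aligned}
E\frac{K^\circ}M&=\Big(1-\frac1R\Big)\int f_1(x+gv)\,P(T^\circ_v<M)\,dv,\\
E\Big(\frac{K^\circ}M\Big)^2&=\frac1ME\frac{K^\circ}M+\Big(1-\frac1R\Big)\Big(1-\frac2R\Big)\iint f_1(x+gv)f_1(x+gv')\,P(T^\circ_v<M,\,T^\circ_{v'}<M)\,dv\,dv'.
\end{aligned}
$$
The joint probability is at most the geometric mean of the two marginal probabilities. By (S8), both moments are therefore bounded uniformly in $x$, $R$ and $M$.

Suppose that $M\to\infty$ and that $x$ is an interior Lebesgue point of $f_0$ and $f_1$. Then $T^\circ_v/M\to f_0(x)\omega_k|v|^k$ in probability. The set $\{v:f_0(x)\omega_k|v|^k<1\}$ has volume $1/f_0(x)$. By (S8) and the Lebesgue point property, the two moments converge to $\gamma_0(x)$ and $\gamma_0(x)^2$.

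Hence, for a typical site,
$$\eta_R=E\{K^\circ/M-\gamma_A(S)\}^2$$
is always bounded, and it tends to zero if $M\to\infty$.

**Step 2: linear expansion.** Condition on the occupancies, treatments and covariates of one layer only. That layer's weights are then fixed, and its residuals are independent, bounded and centered. Summing over layers gives $EU_a^\circ=0$.

The same conditioning shows that one layer's sum of $\{K^\circ/M-\gamma_a(S)\}\epsilon$ over arm $a$ has second moment at most $CR\eta_R$. Minkowski's inequality across the $n$ layers requires no independence, and gives
$$\Big\|U_a^\circ-\frac1{Rn}\sum_{A_{ir}=a}\gamma_a(S_{ir})\epsilon_{ir}\Big\|_2\le C(\eta_R/R)^{1/2}.$$
The identities (S3) hold with $U_a^\circ$ and $A_{ir}$. Together with Assumption 3(ii), they give (i) and the expansions in (ii).

**Step 3: normality and the bootstrap.** The $\Psi_r$ are independent, identically distributed, centered and bounded uniformly in $R$. If their variance is bounded below, the Lindeberg theorem applies.

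Let $t_r=n^{-1}\sum_i(\tilde\tau_{ir}-\tilde\tau)$, where $\tilde\tau_{ir}$ are the layered summands. Jensen's inequality over slots gives
$$\frac1R\sum_r(t_r-\Psi_r)^2\le C(\tilde\tau-\tau)^2+\frac C{Rn}\sum_{i,r}\Big[\max_a\|\hat\mu_a-\mu_a\|_\infty^2\Big(1+\frac{K^\circ_{ir}}M\Big)^2+\Big\{\frac{K^\circ_{ir}}M-\gamma_{A_{ir}}(S_{ir})\Big\}^2\Big].$$
The right side is $o_p(1)$ by Step 1 and Assumption 3(i). It follows that
$$R\tilde V=(Rn/N)^2R^{-1}\sum_rt_r^2=\pi^{-2}\operatorname{Var}\Psi_r+o_p(1).$$
This proves the studentized limit.

Since $\sum_rt_r=0$, the bootstrap replicate equals $(n/N)\sum_r(W_r-1)t_r$. Replacing $t_r$ by $\Psi_r$ changes it by a term with conditional mean zero and conditional variance $o_p(1/R)$. What remains is $n/N$ times a centered sum of $R$ independent draws from the bounded values $\Psi_1,\dots,\Psi_R$. The conditional Lindeberg theorem gives the bootstrap limit.

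The ATT follows in the same way, with $t_r=n^{-1}\sum_i(\tilde\tau^t_{ir}-A_{ir}\tilde\tau^t)$, $\Psi_r^t$ and $N_1$. ∎
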